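# Removing systematic errors with weak half-siblings: a sharp logarithmic threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly half-siblings must respond to a latent confounder to guarantee that half-sibling regression removes it. For a $k$-dimensional confounder, mechanisms of smoothness $\alpha$ and noise with Fisher information $J$, it suffices that $d$ siblings separate the values of the confounder by a squared distance $\lambda\log d$ with $\lambda>2k/(\alpha J)$. At $\lambda=2k/(\alpha J)$ the method can fail almost completely, for every $k$, every $\alpha$ and every noise law with $J<\infty$.

## 1 Introduction

This paper gives a sharp condition under which half-sibling regression recovers a latent signal. The method is due to Schölkopf et al. (2015, 2016). One observes $Y=Q+f(N)$, where $Q$ is the signal and $N$ is a hidden source of systematic error. One also observes half-siblings $X_i=g_i(N)+R_i$, and subtracts from $Y$ its regression on $X_1,\dots,X_d$. Later work adapted the idea to signals with observed common causes (Shankar et al., 2019) and to exoplanet imaging (Gebhard et al., 2022).

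The main recovery result of Schölkopf et al. (2015), their Proposition 5, says that the residual tends to $Q-E[Q]$ in $L^2$ as $d\to\infty$. It assumes that $N$ is scalar, $f\in C_b^1$, $g_i\in C^1$ and $\sum_i \mathrm{Var}[R_i]/i^2<\infty$, and that the averages $\frac1d\sum_{i\le d}g_i$ have uniformly equicontinuous inverses. The last assumption forces $\sum_{i\le d}(g_i(u)-g_i(v))^2$ to grow at least linearly in $d$ whenever $u\neq v$.

We show that logarithmic growth is enough, and we find the exact constant. For $N\in\mathbb R^k$, uniformly $C^\alpha$ mechanisms and i.i.d. noise with Fisher information $J$, recovery holds as soon as

$$\limsup_{d\to\infty}\frac1{\log d}\sum_{i\le d}(g_i(u)-g_i(v))^2>\frac{2k}{\alpha J}\qquad\text{whenever }f(u)\ne f(v).$$

The law of $N$ is arbitrary, $f(N)$ need only be square integrable, and the noise needs no moments. The same holds with $J=1$ for noise variables with different laws and variances at most one. Our positive result, Theorem 8, also contains the earlier proposition in full. Theorem 10 shows that the statement becomes false if $>$ is replaced by $\ge$.

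Section 2 develops these results, Section 3 gives two consequences, and Section 4 discusses their scope.

## 2 Half-Sibling Regression with Weak Siblings

Let $Q,N,R_1,R_2,\dots$ be jointly independent, with $N$ taking values in $\mathbb R^k$, and let

$$Y=Q+f(N),\qquad X_i=g_i(N)+R_i,\qquad \hat Q_d=Y-E[Y\mid \mathbf X_d],$$

where $\mathbf X_d=(X_1,\dots,X_d)$. All functions are Borel, $E|Q|<\infty$ and $E[f(N)^2]<\infty$. As Schölkopf et al. (2015) observe,

$$\hat Q_d-(Q-E[Q])=f(N)-E[f(N)\mid\mathbf X_d].\tag{1}$$

Write $R_i=\sigma_iZ_i$ with constants $\sigma_i>0$, and put $\theta_i=g_i/\sigma_i$. We consider two alternative assumptions on the noise.

**(V)** $\mathrm{Var}[Z_i]\le1$ for all $i$. In this case we put $J=1$. Shifting $X_i$ changes no conditional expectation, so we take $E[Z_i]=0$.

**(F)** The $Z_i$ are identically distributed. In this case $J\in(0,\infty]$ is their Fisher information: $J=\int (p')^2/p$ if they have an absolutely continuous density $p$, and $J=\infty$ otherwise.

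For $\alpha=r+\beta$, with an integer $r\ge0$ and $\beta\in(0,1]$, the smoothness assumption is the following.

**(S$_\alpha$)** On each compact cube, the partial derivatives of $\theta_i$ of orders $0,\dots,r$ are bounded and those of order $r$ are $\beta$-Hölder, with constants independent of $i$.

Under (V), $\sigma_i$ is only an upper bound for the standard deviation. Any sequence of locally $C^\alpha$ mechanisms therefore satisfies (S$_\alpha$) after we enlarge $\sigma_i$ to dominate the $C^\alpha$ norm of $g_i$ on $[-i,i]^k$. This gives rough siblings less weight in the next definition.

**Definition 1.** The *separation* of $u,v\in\mathbb R^k$, their *separation rate* and the *critical rate* are

$$D_d(u,v)=\Big(\sum_{i\le d}(\theta_i(u)-\theta_i(v))^2\Big)^{1/2},\qquad \lambda(u,v)=\limsup_{d\to\infty}\frac{D_d(u,v)^2}{\log d},\qquad \lambda_*=\frac{2k}{\alpha J}.$$

The classical condition on the separation is $D_d(u,v)\to\infty$. For Gaussian noise, it says that $u$ and $v$ induce mutually singular laws (Kakutani, 1948). In nonlinear regression, Wu (1981) proved it necessary for consistent estimation and sufficient when the parameter set is finite. Adams & Hansen (2024) use it to recover a latent variable with finitely many values. For a continuum of values, singularity need not give recovery (see Mauldin et al., 1983), and consistency results for least squares add Lipschitz-type conditions (Wu, 1981; Skouras, 2000; Jacob, 2010). Feng (2023) treats a continuous latent variable and also estimates the mechanisms, but works with $D_d^2$ of order $d$.

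Standard entropy arguments (van de Geer, 2000) show that a large enough multiple of $\log d$ suffices; Lemma 3 below is of this kind. Our contribution is to prove that the logarithm cannot be removed and to determine its coefficient for every noise law.

The coefficient has a simple explanation. With $d$ mechanisms of smoothness $\alpha$, about $M=d^{k/(2\alpha)}$ values of $N$ can compete with one another. Such candidates can be confused only up to a squared distance of about $(4/J)\log M=\lambda_*\log d$.

We use two notions in the proofs. Let $\mathbf X$ be $\mathbf X_d$ or the whole sequence $(X_i)$. A *replica* $N'$ is a conditionally independent copy of $N$ given $\mathbf X$. Then $(N',\mathbf X)$ has the same law as $(N,\mathbf X)$, and

$$E\big[(f(N)-E[f(N)\mid\mathbf X])^2\big]=\tfrac12E\big[(f(N)-f(N'))^2\big].\tag{2}$$

A *region* assigns to each observation $x$ a set $G(x)$ of latent values, such that $\{(u,x):u\in G(x)\}$ is Borel. Its *miss probability* is $P(N\notin G(\mathbf X))$. Regions may depend on the law of $N$.

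### 2.1 Finitely Many Candidates

For $M$ candidates in standard Gaussian noise, adding up the pairwise error probabilities requires a squared distance of $8\log M$. Nearly orthogonal candidates need only $4\log M$ (see Niles-Weed & Zadik, 2020). For Gaussian noise, the relation between mutual information and squared error (Guo et al., 2005) also bounds the *expected* squared distance between replicas by $4\log M$.

We need the constant 4 with high probability, for any configuration, and without a likelihood. The idea is to center all candidates at the running prediction of the data, and then to test the sum of two candidates rather than their difference.

**Lemma 1.** *Let $U$ take values in a Borel subset of $\mathbb R^k$. Given $U=u$, let $T_1,\dots,T_n$ be independent with means $m_i(u)$, where*

$$|T_i|\le K,\qquad E[T_i^2\mid U=u]\le1,\qquad |m_i(u)|\le\eta .$$

*Suppose every vector $m(u)$ is within Euclidean distance $b$ of one of $m(u_1),\dots,m(u_M)$. Let $0<8K\eta\le\varepsilon\le1/4$ and $t>0$. There is a region $G$ with $P(U\notin G(T))\le2e^{-t}$ such that, for all $x$ and all $u,v\in G(x)$,*

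$$|m(u)-m(v)|\le 2b+\kappa_\varepsilon\sqrt{4\log M+6(t+b^2)/\varepsilon},\qquad \kappa_\varepsilon=\frac{\sqrt{1+\varepsilon}}{1-2\varepsilon}.$$

**Proof.** Suppose $\zeta_i$ are martingale differences with conditional variances at most one, and $c_i$ are predictable with $|c_i\zeta_i|\le\varepsilon$. We have $e^y\le1+y+(1+\varepsilon)y^2/2$ for $|y|\le\varepsilon$. Hence $\exp\sum_{i\le l}(c_i\zeta_i-\frac{1+\varepsilon}2c_i^2)$ is a supermartingale, and

$$P\big(\langle c,\zeta\rangle>\tfrac{1+\varepsilon}2|c|^2+t\big)\le e^{-t}.\tag{3}$$

Fix Borel versions of $W_i=E[T_i\mid T_1,\dots,T_{i-1}]$ with values in $[-\eta,\eta]$. Put

$$\xi=T-W,\qquad a^j=m(u_j)-W,\qquad s=\frac{1-2\varepsilon}{1+\varepsilon}.$$

The coordinates of $a^j$ are predictable and bounded by $2\eta$. We apply (3) under two different laws.

Under the marginal law of $T$, the $\xi_i$ are martingale differences with conditional variances at most one, and $|\xi_i|\le2K$. Take $c=s(a^j+a^l)$ and use a union bound. With probability at least $1-e^{-t}$,

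$$s\langle a^j+a^l,\xi\rangle\le\tfrac{1+\varepsilon}2s^2|a^j+a^l|^2+2\log M+t\qquad\text{for all }j,l.\tag{4}$$

Now condition on $U=u$, and let $j=j(u)$ be the first index with $|m(u)-m(u_j)|\le b$. Decompose

$$\xi=a^j+(m(u)-m(u_j))+(T-m(u)).$$

The inner product of $a^j$ with the second term is at least $-\varepsilon|a^j|^2-b^2/\varepsilon$. By (3) with $c=-\varepsilon a^j$, its inner product with the third term is at least $-\varepsilon|a^j|^2-t/\varepsilon$, with probability at least $1-e^{-t}$. On that event,

$$\langle a^{j(u)},\xi\rangle\ge(1-2\varepsilon)|a^{j(u)}|^2-(t+b^2)/\varepsilon.\tag{5}$$

Let $G(T)$ be the set of all $u$ satisfying (5) if (4) holds, and the empty set otherwise. Its miss probability is at most $2e^{-t}$.

Let $u,v\in G(T)$, and write $a=a^{j(u)}$, $a'=a^{j(v)}$. Insert the two instances of (5) into (4). Since $s\le1$ and $s(1-2\varepsilon)=(1+\varepsilon)s^2=\kappa_\varepsilon^{-2}$, we get

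$$\kappa_\varepsilon^{-2}\big(|a|^2+|a'|^2-\tfrac12|a+a'|^2\big)\le2\log M+3(t+b^2)/\varepsilon .$$

By the parallelogram law, the bracket equals $\frac12|a-a'|^2=\frac12|m(u_{j(u)})-m(u_{j(v)})|^2$. The triangle inequality gives the claim. ∎

### 2.2 Incomplete Information

We now determine what finitely many siblings reveal about $N$. Throughout this subsection, (S$_\alpha$) and one of (V), (F) hold, and $N$ lies in a compact cube $\Omega$. After dividing $X_i$ by $\sigma_i$, we may write $X_i=\theta_i(N)+Z_i$.

For $I\subseteq\{1,\dots,d\}$, let $D_I$ be the separation computed from the indices in $I$. A *$D_I$-net* of $B\subseteq\Omega$ is a finite subset of $B$ that is within $D_I$-distance one of every point of $B$. The letter $C$ denotes constants that do not depend on $d$, $I$, $B$ or the law of $N$.

We need four auxiliary facts, all based on known techniques. The first reduces general noise to bounded variables at almost no loss of information.

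**Lemma 2.** *For every $J_0\in(0,J)$ there are $K<\infty$ and smooth functions $\chi_i$ with $|\chi_i|,|\chi_i'|,|\chi_i''|\le K$ and*

$$E[\chi_i(Z_i)]=0,\qquad E[\chi_i(Z_i)^2]\le1,\qquad E[\chi_i'(Z_i)]\ge\sqrt{J_0}.$$

**Proof.** Under (V), take $\chi(z)=L\tanh(z/L)$ with $L$ large. Then $E[\chi(Z_i)^2]\le1$ and $E[\chi'(Z_i)]=1-E[\tanh^2(Z_i/L)]\ge1-L^{-2}$.

Under (F), we use the variational formula of Huber (1981, Chapter 4). It states that, for any law of $Z$, the Fisher information equals the supremum of $E[\chi'(Z)]^2/E[\chi(Z)^2]$ over compactly supported $C^1$ functions with $E[\chi(Z)^2]>0$. Choose $\chi$ with ratio above $J_0$. Mollify and rescale it so that $E[\chi(Z)^2]=1$ and $E[\chi'(Z)]\ge\sqrt{J_0}$.

In both cases put $\chi_i=\chi-E[\chi(Z_i)]$. ∎

**Lemma 3.** *Let $B\subseteq\Omega$ have a $D_I$-net of $M$ points. There is an estimator $\hat u(\mathbf X_d)$ with values in this net such that, for every $u\in B$ and $t>0$,*

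$$P\big(D_I(\hat u,u)^2>C(\log M+t+1)\ \big|\ N=u\big)\le e^{-t}.$$

**Proof.** Put $T_i=\tanh X_i$ for $i\in I$. Its conditional mean is $m_i(u)=h_i(\theta_i(u))$, where $h_i(y)=E[\tanh(y+Z_i)]$. The $Z_i$ are tight and the $\theta_i$ are uniformly bounded on $\Omega$. Hence $c\le h_i'\le1$ on the relevant interval for some $c>0$, and

$$cD_I(u,v)\le|m(u)-m(v)|\le D_I(u,v).$$

Let $\hat u$ minimize $|T-m(\cdot)|$ over the net, and let $z$ be a net point with $D_I(z,u)\le1$. Minimality gives $|m(\hat u)-m(z)|^2\le2\langle T-m(z),m(\hat u)-m(z)\rangle$. Thus either $m(\hat u)=m(z)$, or

$$|m(\hat u)-m(z)|\le2+2\max_e\langle T-m(u),e\rangle,$$

where $e$ ranges over at most $M$ fixed unit vectors. By Hoeffding's inequality, the maximum exceeds $\sqrt{2(\log M+t)}$ with probability at most $e^{-t}$. ∎

**Lemma 4.** *Let $B\subseteq\Omega$, $\alpha_0=\min(\alpha,1)$ and $\ell=\binom{k+r}{r}$.*

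*(i) $B$ has a $D_I$-net of at most $C(1+|I|)^{k/(2\alpha_0)}$ points.*

*(ii) If $B$ has $D_d$-diameter at most $H$, where $H\ge1$, then it has a $D_d$-net of at most $Cd^{k/(2\alpha)}H^\ell$ points.*

**Proof.** (i) We have $|\theta_i(u)-\theta_i(v)|\le C|u-v|^{\alpha_0}$ on $\Omega$. Take a grid whose mesh is a small multiple of $(1+|I|)^{-1/(2\alpha_0)}$, and choose one point of $B$ in each grid cube that meets $B$.

(ii) Take a grid whose mesh is a small multiple of $d^{-1/(2\alpha)}$. On each grid cube, $(\theta_1,\dots,\theta_d)$ is within Euclidean distance $1/4$ of its Taylor polynomial of degree $r$. That polynomial takes values in a linear space of dimension at most $\ell$.

Consider points of $B$ in one grid cube with mutual $D_d$-distances above one. Their Taylor images are more than $1/2$ apart and form a set of diameter at most $H+1/2$. By comparing volumes, there are at most $(4H+3)^\ell$ of them. A maximal subset of $B$ with mutual distances above one is therefore a net of the stated size. ∎

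The factor $H^\ell$ is harmless only if we first confine $N$ to a set of small diameter. This set must belong to a partition fixed in advance, so that conditioning on it leaves the noise unchanged. We use the random partition of Calinescu et al. (2005), with an analysis in the style of Fakcharoenphol et al. (2004).

**Lemma 5.** *Let $\Omega$ have a $D_d$-net of $M$ points, let $\rho\ge1$, and let $L\ge1$ be an integer. There is a random finite Borel partition of $\Omega$ into sets of $D_d$-diameter at most $4L\rho$ which separates any given $u,v$ with $D_d(u,v)\le\rho$ with probability at most $(\log M)/L$.*

**Proof.** Order the net uniformly at random, and independently draw $l$ uniformly from $\{1,\dots,L\}$. Assign each point of $\Omega$ to the first net point within distance $2l\rho$ of it.

Let $n(y)$ count the net points within distance $y$ of $u$. If the first net point within $(2l+1)\rho$ of $u$ is also within $(2l-1)\rho$ of $u$, then both $u$ and $v$ are assigned to it. Given $l$, the probability of separation is thus at most

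$$1-\frac{n((2l-1)\rho)}{n((2l+1)\rho)}\le\log\frac{n((2l+1)\rho)}{n((2l-1)\rho)}.$$

The sum over $l$ telescopes, and $n(\rho)\ge1$. ∎

Together with Lemma 1, these facts give the central estimate.

**Proposition 6.** *For every $\lambda>\lambda_*$ there are $\gamma>0$ and $d_0$, independent of the law of $N$ on $\Omega$, with the following property. For $d\ge d_0$ there is a region $G_d$ such that*

$$P(N\notin G_d(\mathbf X_d))\le d^{-\gamma},\qquad D_d(u,v)^2\le\lambda\log d\quad\text{for all }x\text{ and all }u,v\in G_d(x).$$

**Proof.** Choose $J_0<J$ with $2k/(\alpha J_0)<\lambda$, and take $K$ and $\chi_i$ from Lemma 2. Next choose $\varepsilon\le1/4$ and $\delta>0$ so small that $8K^2\delta\le\varepsilon$, $K\delta<\sqrt{J_0}$ and

$$\lambda_0:=\frac{2k}{\alpha}\,\kappa_\varepsilon^2\Big(\frac{1+K\delta}{\sqrt{J_0}-K\delta}\Big)^2<\lambda .$$

The number $\gamma\in(0,1/2)$ will be chosen last. Constants $C$ may depend on the preceding choices but not on $\gamma$. The $o(1)$ terms below depend neither on the law of $N$ nor on the set $B$. Put $t=2\gamma\log d$.

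*Step 1: localization.* By Lemmas 4(i) and 3, there is an estimator $\hat u$ with $D_d(\hat u,N)\le\rho:=C\sqrt{\log d}$, except with probability $d^{-2\gamma}$. Apply Lemma 5 with $L=\lceil d^{2\gamma}\rceil$, independently of $(N,\mathbf X_d)$. By averaging, there is a deterministic partition that separates $\hat u$ from $N$ with probability at most $Cd^{-2\gamma}\log d$. Its members have diameter at most $H=4L\rho$, and $\log H=(2\gamma+o(1))\log d$.

In Steps 2 and 3, fix a member $B$ with $P(N\in B)>0$ and a point $w\in B$, and condition on $N\in B$. This changes only the law of $N$.

*Step 2: siblings that vary appreciably on $B$.* Let

$$I=\Big\{i\le d:\ \sup_{u\in B}|\theta_i(u)-\theta_i(w)|>\delta\Big\}.$$

By the uniform Hölder bound, there are at most $C$ points $v\in B$ such that every $u\in B$ satisfies $\sup_i|\theta_i(u)-\theta_i(v)|\le\delta/2$ for one of them. Each $i\in I$ has $|\theta_i(v)-\theta_i(w)|>\delta/2$ for one of these $v$. Each $v$ accounts for at most $4H^2/\delta^2$ indices, so $|I|\le CH^2$.

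Lemmas 4(i) and 3 now give an estimator $\hat u_B$ with $D_I(\hat u_B,N)^2\le C(\log H+t+1)$, except with probability $d^{-2\gamma}$. The corresponding ball in $B$ around $\hat u_B$ is a region $G_B'$ whose points satisfy

$$\sum_{i\in I}(\theta_i(u)-\theta_i(v))^2\le(C\gamma+o(1))\log d.\tag{6}$$

*Step 3: the remaining siblings.* For $i\le d$ with $i\notin I$, put

$$T_i=\frac{\chi_i(X_i-\theta_i(w))}{1+K\delta},\qquad h_i(y)=E[\chi_i(Z_i+y)].$$

For $|y|\le\delta$, Lemma 2 gives

$$|h_i(y)|\le K\delta,\qquad \sqrt{J_0}-K\delta\le h_i'(y)\le K,\qquad E[\chi_i(Z_i+y)^2]\le(1+K\delta)^2 .$$

So Lemma 1 applies with $\eta=K\delta$, $b=K$ and the net of Lemma 4(ii), for which

$$\log M\le\Big(\frac k{2\alpha}+2\ell\gamma+o(1)\Big)\log d .$$

We obtain a region $G_B''$ with miss probability at most $2d^{-2\gamma}$. By the lower bound on $h_i'$, its points satisfy

$$\sum_{i\le d,\ i\notin I}(\theta_i(u)-\theta_i(v))^2\le(\lambda_0+C\gamma+o(1))\log d.\tag{7}$$

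*Step 4: combination.* Let $B$ be the member of the partition containing $\hat u(x)$. Put $G_d(x)=G_B'(x)\cap G_B''(x)$, or $G_d(x)=\emptyset$ if $P(N\in B)=0$.

Apart from a null event, a miss requires that $\hat u$ and $N$ lie in different members, or that one of the two regions for the member containing $N$ misses. This has probability at most $Cd^{-2\gamma}\log d+3d^{-2\gamma}$, which is below $d^{-\gamma}$ for large $d$. Adding (6) and (7) and choosing $\gamma$ small gives the diameter bound. ∎

This already bounds the reconstruction error for finitely many siblings, whether or not they identify $f(N)$.

**Corollary 7.** *Let $|f|\le1$, and let $\lambda,\gamma,d_0$ be as in Proposition 6. Put*

$$\omega_d=\sup\{|f(u)-f(v)|:\ u,v\in\Omega,\ D_d(u,v)^2\le\lambda\log d\}.$$

*Then $E[(\hat Q_d-(Q-E[Q]))^2]\le\frac12\omega_d^2+4d^{-\gamma}$ for all $d\ge d_0$.*

**Proof.** Both $N$ and its replica given $\mathbf X_d$ lie in $G_d(\mathbf X_d)$, except with probability $2d^{-\gamma}$. Apply (1) and (2). ∎

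### 2.3 Complete Information in the Limit

We return to an arbitrary law of $N$ on $\mathbb R^k$ and to the unscaled $X_i$. Plain averaging can separate some pairs without any smoothness. To include this possibility, put

$$A_d(u,v)=\frac{\big|\sum_{i\le d}(g_i(u)-g_i(v))\big|}{\big(\sum_{i\le d}\sigma_i^2\big)^{1/2}} .$$

**Theorem 8.** *Let $S$ be a Borel set with $P(N\in S)=1$. Suppose that for every pair $u,v\in S$ with $f(u)\ne f(v)$, at least one of the following is true:*

*(a) (S$_\alpha$) and one of (V), (F) hold, and $\lambda(u,v)>\dfrac{2k}{\alpha J}$;*

*(b) (V) holds and $A_d(u,v)\to\infty$.*

*Then $\hat Q_d-(Q-E[Q])\to0$ almost surely and in $L^2$.*

**Proof.** Let $N'$ be a replica given the whole sequence $\mathbf X$. We first show that (S$_\alpha$), with (V) or (F), implies

$$\lambda(N,N')\le\lambda_*\quad\text{almost surely}.\tag{8}$$

Suppose that $N$ lies in a cube, and fix $\lambda>\lambda_*$. By Proposition 6 and the Borel–Cantelli lemma, almost surely both $N$ and $N'$ lie in $G_{2^j}(\mathbf X_{2^j})$ for all large $j$. Since $D_d$ is nondecreasing in $d$ and $\log2^{j+1}/\log2^j\to1$, we get $\lambda(N,N')\le\lambda$. Letting $\lambda\downarrow\lambda_*$ along a sequence gives (8).

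For general $N$, let $\nu_x$ be its conditional law given $\mathbf X=x$, and let $\Omega$ be a cube with $P(N\in\Omega)>0$. In the model conditioned on $N\in\Omega$, the latent variable and its replica have joint law

$$\frac1{P(N\in\Omega)}\int_{\{\nu_x(\Omega)>0\}}\frac{\nu_x|_\Omega\otimes\nu_x|_\Omega}{\nu_x(\Omega)}\,P_{\mathbf X}(dx).$$

This dominates $\int\nu_x|_\Omega\otimes\nu_x|_\Omega\,P_{\mathbf X}(dx)$, which is the law of the original pair $(N,N')$ restricted to $\Omega^2$. So (8) holds on $\{N,N'\in\Omega\}$. Exhausting $\mathbb R^k$ by cubes proves it in general.

Next assume (V). The sums $\sum_{i\le d}g_i(N)$ and $\sum_{i\le d}g_i(N')$ are each within $L^2$-distance $(\sum_{i\le d}\sigma_i^2)^{1/2}$ of $\sum_{i\le d}X_i$. Hence $E[A_d(N,N')^2]\le4$, and Fatou's lemma gives $\liminf_dA_d(N,N')<\infty$ almost surely.

Thus, almost surely, $(N,N')$ lies in $S^2$ and satisfies neither (a) nor (b). It follows that $f(N)=f(N')$, and (2) gives $f(N)=E[f(N)\mid\mathbf X]$. Martingale convergence in (1) finishes the proof. ∎

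We record two special cases.

(i) Theorem 8 contains Proposition 5 of Schölkopf et al. (2015). In their setting, take $\sigma_i^2=1+\mathrm{Var}[R_i]$. Kronecker's lemma gives $\sum_{i\le d}\sigma_i^2=o(d^2)$. Uniform equicontinuity of the inverses keeps $\frac1d|\sum_{i\le d}(g_i(u)-g_i(v))|$ away from zero for $u\ne v$. So (b) holds for all distinct pairs.

(ii) If (S$_\alpha$) holds for every $\alpha$, then (8) for $\alpha=1,2,\dots$ gives $\lambda(N,N')=0$ almost surely. Any positive separation rate then suffices in (a), in every dimension.

### 2.4 Failure at the Threshold

To show that $\lambda_*$ is optimal, we let successive groups of siblings encode the position of $N$ at finer and finer scales. Each scale introduces slightly more uncertainty than its siblings can resolve. The construction is inspired by the undetectable paths in a tree studied by Arias-Castro et al. (2008).

For a single scale we use the soft-covering principle of Wyner (1975), with the logarithmic estimate of Hayashi (2006). Assume (F) with $J<\infty$. For $a>0$, put $p_\pm=p(\cdot\mp a)$ and $q_a=(p_++p_-)/2$.

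**Lemma 9.** *There are numbers $\iota(a,y)>0$, for $a>0$ and $0<y\le1$, such that $\iota(a,y)/a^2\to J/2$ as $(a,y)\to(0,0)$ and the following holds. Let $s^1,\dots,s^B$ be independent and uniform in $\{\pm1\}^n$. Given these vectors, let $\bar P$ be the law of $as^b+(Z_1,\dots,Z_n)$ with $b$ uniform in $\{1,\dots,B\}$. If $n\,\iota(a,y)\le(1-y)\log B$, then*

$$E\big[\mathrm{KL}(\bar P\,\|\,q_a^{\otimes n})\big]\le y^{-1}B^{-y^2}.$$

**Proof.** On $\{q_a>0\}$, let $\Delta=(p_+-p_-)/(2q_a)\in[-1,1]$. Put

$$v_m=\int\Delta^mq_a,\qquad \iota(a,y)=\tfrac{1+y}2v_2+v_4 .$$

Since $J<\infty$, the function $\sqrt p$ has a weak derivative in $L^2$ with squared norm $J/4$. This derivative vanishes almost everywhere on $\{p=0\}$, and $(\sqrt{p_+}-\sqrt{p_-})/a\to-2(\sqrt p)'$ in $L^2$ as $a\to0$. Now

$$\Delta^2q_a=(\sqrt{p_+}-\sqrt{p_-})^2\,\frac{(\sqrt{p_+}+\sqrt{p_-})^2}{4q_a}.$$

The fraction is at most one. On $\{p>0\}$ it tends to one, and $\Delta$ tends to zero. Hence $v_2/a^2\to J$ and $v_4/a^2\to0$, which gives the claimed limit.

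The coefficients $\binom{1+y}{2m}$, $m\ge1$, are nonnegative and sum to $2^y-1\le y$. Therefore

$$\int\frac{(1+\Delta)^{1+y}+(1-\Delta)^{1+y}}2\,q_a\le1+y\,\iota(a,y)\le e^{y\,\iota(a,y)}.\tag{9}$$

Let $L_b$ be the likelihood ratio of $as^b+Z$ with respect to $q_a^{\otimes n}$. By symmetry, the expected divergence is $E[\log(B^{-1}\sum_bL_b)]$, with the observation generated from $s^1$. Given $s^1$ and the observation, each $L_b$ with $b\ne1$ has mean one. By Jensen's inequality, the bound $\log(1+z)\le z^y/y$, and (9), the expected divergence is at most

$$E[\log(1+L_1/B)]\le y^{-1}B^{-y}e^{ny\,\iota(a,y)}\le y^{-1}B^{-y^2}.\qquad∎$$

**Theorem 10.** *Fix $k\ge1$, $\alpha>0$ and any noise law with $J<\infty$, and let $\sigma_i=1$. Let $N$ be uniform on $[0,1]^k$, let $f$ be bounded, and let $\tau>0$. There are $C^\infty$ mechanisms $g_i$ satisfying (S$_\alpha$) such that*

$$\liminf_{d\to\infty}\frac{D_d(u,v)^2}{\log d}\ge\frac{2k}{\alpha J}\qquad\text{for all distinct }u,v\in\mathbb R^k,$$

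*and yet*

$$E\big[(\hat Q_d-(Q-E[Q]))^2\big]\ge\mathrm{Var}[f(N)]-\tau\qquad\text{for all }d.$$

Here $\mathrm{Var}[f(N)]$ is the error of $Y-E[Y]$, which ignores the siblings. Standard Gaussian noise has $J=1$, so the theorem proves sharpness under (V) as well.

**Proof.** We may assume $|f|\le1$. The integer $j_0$ will be taken large.

*Step 1: cells and signs.* Partition the unit cube into level-$j$ cells of side $h_j=2^{-j(j+1)/2}$. Each cell of level $j-1$ has $B_j=2^{kj}$ children. For $j>j_0$ put

$$w_j=\frac{h_j}{j^2},\qquad a_j=w_j^\alpha,\qquad y_j=j^{-1/4},\qquad n_j=\Big\lfloor\frac{(1-y_j)\log B_j}{\iota(a_j,y_j)}\Big\rfloor\sim\frac{2\log B_j}{Ja_j^2}.$$

Let $C_j$ be the level-$j$ cell containing $N$. We assign to each level-$j$ cell $c$ a vector $s^c\in\{\pm1\}^{n_j}$. Let $V_j$ be $a_js^{C_j}$ plus $n_j$ fresh noise variables. Writing MI for mutual information, we claim that the vectors can be chosen so that

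$$|\langle s^c,s^{c'}\rangle|\le\frac{n_j}j\quad(c\ne c'),\qquad \mathrm{MI}(C_{j-1};V_j)\le e_j:=2j^{1/4}2^{-k\sqrt j}.\tag{10}$$

Choose them independently and uniformly. By Hoeffding's inequality, the first requirement fails with probability at most $h_j^{-2k}\exp(-n_j/(2j^2))$. This is below $1/2$ for large $j$. The mutual information is at most the average, over parent cells, of the divergence of the conditional law of $V_j$ from $q_{a_j}^{\otimes n_j}$. By Lemma 9 and Markov's inequality, the second requirement fails with probability at most $1/2$. So a choice satisfying (10) exists, and we fix one.

*Step 2: mechanisms.* The *core* of a level-$j$ cell $c$ consists of its points at distance at least $w_j$ from its boundary. Let $\varphi_c$ be a smooth function that equals one on the core, is supported in the interior of $c$, and has derivatives of order $m$ bounded by $Cw_j^{-m}$ for $m\le r+1$. The mechanisms of level $j$ are

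$$a_j\sum_cs^c_l\varphi_c,\qquad l=1,\dots,n_j .$$

The supports are disjoint, so derivatives of order $m\le r+1$ are bounded by $Cw_j^{\alpha-m}$. A derivative of order $r$ therefore changes between $u$ and $v$ by at most

$$C\min(w_j^\beta,\ w_j^{\beta-1}|u-v|)\le C|u-v|^\beta .$$

Let $F$ be the compact set of points lying in a core at every level $j>j_0$. Then

$$P(N\notin F)\le\sum_{j>j_0}2k/j^2\le2k/j_0 .$$

Like every closed set, $F$ is the zero set of a smooth function $\psi$ on $\mathbb R^k$. List the mechanisms level by level, and after each one insert the $k+1$ mechanisms $\psi(u),u_1\psi(u),\dots,u_k\psi(u)$. The resulting sequence satisfies (S$_\alpha$).

*Step 3: separation.* If $u\notin F$ and $v\ne u$, then $(\psi(u),u\psi(u))\ne(\psi(v),v\psi(v))$. In this case $D_d(u,v)^2$ grows linearly.

If $u,v\in F$ are distinct, they lie in cores of different cells at all large levels. By (10), level $j$ contributes

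$$(2+o(1))\,a_j^2n_j=(4/J+o(1))\,kj\log2$$

to the squared separation. Let $d_j$ be the number of siblings up to the end of level $j$. Then

$$D_{d_j}(u,v)^2\sim\frac{2k}J\,j^2\log2,\qquad \log d_j\sim\alpha j^2\log2 .$$

Since $\log d_{j+1}\sim\log d_j$, we obtain $D_d(u,v)^2/\log d\to2k/(\alpha J)$.

*Step 4: information.* Define $\mathbf X^\circ$ with the same $N$ and the same noise, but with each $\varphi_c$ replaced by the indicator of $c$ and with $\psi$ replaced by zero. Then $\mathbf X^\circ=\mathbf X$ on $\{N\in F\}$. The sequence $\mathbf X^\circ$ consists of the blocks $V_j$ and of independent pure noise.

Given $C_{j-1}$, the block $V_j$ is independent of $(C_{j_0},V_{j_0+1},\dots,V_{j-1})$. The chain rule, the data processing inequality and (10) give

$$\mathrm{MI}(C_{j_0};\mathbf X_d^\circ)\le\sum_{j>j_0}\mathrm{MI}(C_{j_0};V_j\mid V_{j_0+1},\dots,V_{j-1})\le\sum_{j>j_0}e_j .$$

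By Pinsker's inequality, for every $d$ the law of $(C_{j_0},\mathbf X_d)$ is within total variation distance

$$\pi(j_0)=\frac{2k}{j_0}+\Big(\frac12\sum_{j>j_0}e_j\Big)^{1/2}$$

of a product law with the same first marginal. Put $f_0=E[f(N)\mid C_{j_0}]$. Every Borel function $h$ with $|h|\le1$ then satisfies

$$E\big[(f(N)-h(\mathbf X_d))^2\big]\ge\mathrm{Var}[f_0]-4\pi(j_0)-4E|f(N)-f_0| .$$

As $j_0\to\infty$, we have $\pi(j_0)\to0$ and $f_0\to f(N)$ in $L^2$. Choose $j_0$ so that the right side is at least $\mathrm{Var}[f(N)]-\tau$. Taking $h(\mathbf X_d)=E[f(N)\mid\mathbf X_d]$ and using (1) completes the proof. ∎

## 3 Applications

### 3.1 Faint Siblings and Multivariate Systematics

The pointing error of a telescope has at least two dimensions. No continuous scalar average of the mechanisms can then be inverted. Moreover, siblings added later may be fainter than those chosen first. A simple model with both features is

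$$g_i(u)=i^{-1/2}\cos(\langle\omega_i,u\rangle+\phi_i),\qquad\sigma_i=1,$$

where $(\omega_i,\phi_i)$ is equidistributed in $[-1,1]^k\times[0,2\pi]$. The averages $\frac1d\sum_{i\le d}g_i$ tend to zero uniformly, so the earlier result does not apply even when $k=1$.

Equidistribution and summation by parts give, with $\sin0/0=1$,

$$\lambda(u,v)=1-\prod_{l=1}^k\frac{\sin(u_l-v_l)}{u_l-v_l}>0\qquad(u\ne v).$$

Assumption (S$_\alpha$) holds for all $\alpha$. By special case (ii) of Theorem 8, half-sibling regression recovers $Q-E[Q]$ for every law of $N$, every square-integrable $f(N)$ and every i.i.d. noise law, including the Cauchy law.

### 3.2 Size and Shape of the Noise

Take the mechanisms of Theorem 10 for standard Gaussian noise. Half-sibling regression leaves almost all of the systematic error in place. If the noise is multiplied by any constant in $(0,1)$, Theorem 8 gives exact recovery in the limit. The same happens if it is replaced by any non-Gaussian i.i.d. noise of variance one, since such noise has $J>1$.

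For the rescaled Gaussian noise, the set of pairs with $D_d(u,v)\to\infty$ is unchanged. Hence no criterion based only on that set can decide recovery for a continuous confounder. Theorem 10 also shows that divergence for all pairs, together with uniform bounds on any fixed number of derivatives, does not imply that a consistent estimator exists in nonlinear regression.

## 4 Conclusion

For mechanisms of smoothness $\alpha$, the separation that guarantees the removal of a $k$-dimensional confounder is logarithmic in the number of siblings, and its critical coefficient is $2k/(\alpha J)$. Above this value recovery always holds, and at this value it can fail.

The threshold is sharp for the class of such mechanisms. A particular model with more structure may need less separation, as alternative (b) of Theorem 8 illustrates. Like the result they extend, our theorems concern the exact conditional expectation. We have not determined how many training observations are needed to learn it near the threshold.
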